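# Common noise can reduce regret in linear quadratic mean-field teams with hidden types

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to control a linear quadratic (LQ) mean-field team when the operator is not told which agent has which type. There is a fixed number of types (at least two), with $n\ge2$ agents each. Every agent has unit local noise, and agents of one type share a noise of known variance $\sigma^2\le1$. We assume a known horizon $T$, a type-independent cost, no noise shared across types, and dynamics in a small ball around a known nondegenerate nominal system. For $T$ above a constant, we show that the minimax regret equals

$$\sqrt{T/n}\;+\;\sigma^2\sqrt T\;+\;\sqrt{\min\{T,\ \sigma^{-2}+n^{-1}\sigma^{-4}\}}$$

up to a factor $O(\log nT)$. The regret is therefore not monotone in the common noise. Up to that factor, it is $\sqrt T$ at both $\sigma=0$ and $\sigma=1$, and its minimum over $\sigma$ is $T^{1/6}+\sqrt{T/n}$, attained at $\sigma^2=T^{-1/3}$. The lower bound holds for every policy. The matching algorithm needs no separation between types and allows unknown coupling through the hidden mean-fields, but it is not computationally efficient.

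## 1 Introduction

LQ models of large populations become tractable when the agents fall into a few types and interact only through the averages of those types. When the dynamics are unknown, this structure also helps learning, since agents of one type can pool their data. Three lines of work describe what can be achieved.

The first concerns a single unknown system. Regret of order $\sqrt T$ is unavoidable in general (Simchowitz and Foster, 2020; Cassel et al., 2020; Ziemann and Sandberg, 2025). The reason is that some changes of the parameters alter the optimal gain but are invisible under the optimal controller.

The second concerns populations with known structure. Gagrani et al. (2020) prove that a Thompson sampling algorithm for mean-field teams has Bayesian regret $\tilde{\mathcal O}(\sqrt T)$, with no polynomial growth in the number of agents. Sudhakara et al. (2021) extend this to known networks. For $n$ uncoupled systems with a shared representation, Lee et al. (2024) obtain regret $\tilde{\mathcal O}(\sqrt{T/n})$ per system.

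The third concerns uncoupled systems with unknown clusters (Toso et al., 2023; Fallah et al., 2025; Kanakeri et al., 2025). These methods find the clusters from differences between the systems, and their guarantees depend on a separation between clusters. For example, Fallah et al. obtain regret of order $\sqrt{T/n}$ plus a misclassification term, given initial estimates that are accurate relative to the separation.

Two features of the result of Gagrani et al. motivate this paper. Their operator knows the type of every agent, and their bound grows with the common noise. In applications such as demand response, the types may not be recorded. Common noise then has a second effect, because agents that are disturbed together can be recognized as belonging together.

Our main contribution is to determine the resulting trade-off, up to a logarithm, under the assumptions of Section 2. Define

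$$t^*=\frac1{\sigma^2}+\frac1{n\sigma^4},\qquad 
\Phi=\sqrt{T/n}+\sigma^2\sqrt T+\sqrt{\min\{T,t^*\}},\tag{1}$$

with $t^*=\infty$ if $\sigma=0$. We prove a lower bound of order $\Phi$ and an upper bound of order $\Phi\log(nT)$.

The first two terms are the price of unknown dynamics, and they follow from standard arguments. The third term, the price of hidden types, is the new one. To see where it comes from, let two types differ by $s$ in an invisible direction. An agent of unknown type then loses about $s^2$ per step. Finding its type by probing costs about $s^{-2}$, and waiting for the common noise to reveal it costs about $s^2t^*$. The worst choice of $s$ gives $\sqrt{t^*}$.

Several ingredients come from earlier work. The invisible direction and the Riccati derivative calculation are due to Simchowitz and Foster (2020). Up to a logarithm, $t^*$ is the sample size that Bunea et al. (2020, Theorem 3.2) identify for clustering variables from independent observations. Grouping regression residuals by shared shocks goes back at least to Bonhomme and Manresa (2015). Here the observations come from a controlled system whose unknown dynamics depend on the hidden partition, and the regret must be controlled while the partition is being found.

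## 2 Background on mean-field teams

### 2.1 Mean-field teams model

We use the model of Arabneydi and Mahajan (2016) and Gagrani et al. (2020), with hidden types and the restrictions stated below.

**Agents, types, and mean-fields:** Let $M$ be the set of types, with $|M|\ge2$. Let $N$ be a set of $n|M|$ agents, with $n\ge2$. An *assignment* is a map $\tau:N\to M$ that gives each type exactly $n$ agents.

Agent $i$ has state $x^i_t\in\mathbb R^{d_x}$ and control $u^i_t\in\mathbb R^{d_u}$, and $x_t,u_t$ denote the stacked vectors. The averages over type $m$ are $\bar x^m_t,\bar u^m_t$, and $\bar x_t,\bar u_t$ stack these over $m$.

**Dynamics and cost:** The system starts at $x_1=0$. An agent of type $m=\tau(i)$ evolves as

$$x^i_{t+1}=A^mx^i_t+B^mu^i_t+D^m\bar x_t+E^m\bar u_t+w^i_t+v^m_t.\tag{2}$$

The noises $w^i_t\sim\mathcal N(0,I)$ and $v^m_t\sim\mathcal N(0,\sigma^2I)$ are all independent, and $\sigma\in[0,1]$. The per-step cost is $q(x_t,u_t)/n$, where

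$$q(x,u)=\sum_i\big[(x^i)^\top\mathsf Qx^i+(u^i)^\top\mathsf Ru^i\big].$$

We take the cost to be independent of the types, since the operator would otherwise not know its own objective.

**Policies and regret:** Write $\theta=(A^m,B^m,D^m,E^m)_{m\in M}$. The operator observes all states and controls and may randomize. It knows $n$, $T$, $\sigma$, the cost, and the set $\Theta$ defined below. It knows neither $\theta$ nor $\tau$. With $J(\theta,\tau)$ the optimal average cost, define

$$R(T;\pi,\theta,\tau)=\mathbb E\sum_{t=1}^T\frac{q(x_t,u_t)}n-TJ(\theta,\tau),\qquad R^*(T)=\inf_\pi\sup_{\theta\in\Theta,\ \tau}R(T;\pi,\theta,\tau).$$

### 2.2 Planning solution for mean-field teams

Consider a system $\vartheta=[A,B]$ made of $r$ *coordinates*, each with a $d_x$-dimensional state and a $d_u$-dimensional control, and with cost $q$. Let $S(\vartheta)$ be the stabilizing Riccati solution and $L(\vartheta)$ the optimal gain.

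Fix a nominal pair $(A_0,B_0)$ with Riccati solution $S_0$, gain $L_0$, and closed loop $F_0=A_0+B_0L_0$. With $\|\cdot\|$ the operator norm, let

$$\mathcal B_r=\big\{\vartheta:\ \|\vartheta-[I_r\otimes A_0,\ I_r\otimes B_0]\|\le\epsilon\big\}.$$

A *change of coordinates* multiplies states and controls by $O\otimes I$, with $O$ orthogonal. It preserves $q$ and $\mathcal B_r$. Define

$$\bar A=\operatorname{diag}(A^m)+\operatorname{rows}(D^m),\qquad \bar B=\operatorname{diag}(B^m)+\operatorname{rows}(E^m).$$

We impose the following throughout.

**(A1)** $\mathsf Q,\mathsf R\succ0$, the pair $(A_0,B_0)$ is stabilizable, and $0<\|F_0\|<1$.

**(A2)** $\Theta$ is the set of $\theta$ with $[A^m,B^m]\in\mathcal B_1$ for every $m$ and $[\bar A,\bar B]\in\mathcal B_{|M|}$. The radius $\epsilon\in(0,1]$ is below a threshold that depends only on $(A_0,B_0,\mathsf Q,\mathsf R,|M|)$.

A small ball is also the example that Gagrani et al. give for their stability assumption. The constants $c,C>0$ may change from line to line. They depend only on $(A_0,B_0,\mathsf Q,\mathsf R,|M|,\epsilon)$, and never on $n$, $T$, or $\sigma$. In bounds of the form $C\epsilon$ or $C\epsilon^2$, the constant does not depend on $\epsilon$.

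Put $\lambda=n\sigma^2$, so that $t^*=n(1+\lambda)/\lambda^2$. Let $\Pi_\tau$ be the orthogonal projector whose $(i,j)$ entry is $1/n$ if $\tau(i)=\tau(j)$ and $0$ otherwise. With $z_t=(x_t,u_t)$, equation (2) reads

$$x_{t+1}=\vartheta(\theta,\tau)z_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,W_\tau),\qquad W_\tau=(I+\lambda\Pi_\tau)\otimes I_{d_x}.$$

For each type, choose an orthonormal basis whose first vector is constant on that type. In these coordinates the team splits into two subsystems with independent noises (Arabneydi and Mahajan, 2016):

- The *relative system* consists of $n-1$ copies of $[A^m,B^m]$ for each $m$. Its noise covariance is $I$.
- The *mean-field system* is $[\bar A,\bar B]$, with state $\sqrt n\,\bar x_t$. Its noise covariance is $(1+\lambda)I$.

Hence $\vartheta(\theta,\tau)\in\mathcal B_{n|M|}$. The optimal gain is block diagonal in these coordinates, and $J=\operatorname{Tr}(SW_\tau)/n$. The set $\Theta$ is invariant under renaming the types, so only the partition defined by $\tau$ has to be learned.

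## 3 Learning for mean-field teams with hidden types

**The lower bound:**

**Theorem 1.** *Assume (A1)–(A2). For each of the three terms $\Psi$ in (1), there is a finitely supported prior on $(\theta,\tau)$ under which every policy has expected regret at least $c\Psi-C$. For the first two terms, the prior fixes $\tau$. For the third, it fixes $\theta$, with $D^m=E^m=0$. Consequently, there is a constant $T_0$ such that*

$$R^*(T)\ge c\,\Phi\qquad\text{for all }T\ge T_0,\ n\ge2,\ \sigma\in[0,1].$$

Thus the third term is present even when the agents are uncoupled and the dynamics of every type are known. The priors depend on $(n,T,\sigma)$.

**The algorithm:** The basic subroutine is explore-then-commit, written $\mathtt{ETC}(\mathcal C,h)$. Its input $\mathcal C$ is a finite set of models $(\vartheta,W)$.

For $h$ steps it applies $u_t=(I\otimes L_0)x_t+\chi_t$, with independent $\chi_t\sim\mathcal N(0,I)$. It then selects a maximum likelihood model $(\hat\vartheta,\hat W)\in\mathcal C$ and applies $u_t=L(\hat\vartheta)x_t$ from then on.

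Let $\ell=\log(n|M|T)$ and $\eta=(n|M|T)^{-2}$. Take operator-norm $\eta$-nets of $\mathcal B_1$ and $\mathcal B_{|M|}$, each with at most $e^{C\ell}$ points. Let $\Theta_\eta\subset\Theta$ consist of the parameters whose components lie in these nets. For a large constant $C_1$, set

$$t_1=\lceil C_1\ell t^*\rceil,\qquad h_1=\Big\lceil\sqrt{\ell\min\{T,t_1\}}\Big\rceil .$$

The algorithm $\mathtt{ETC\text{-}HT}$ has three phases. It stops at time $T$, whichever phase it is in.

1. **Control without types.** For $h_1+t_1$ steps, run $\mathtt{ETC}(\mathcal C_1,h_1)$ on the whole team. Here $\mathcal C_1$ contains $(\vartheta(\theta',\tau'),W_{\tau'})$ for all $\theta'\in\Theta_\eta$ and all assignments $\tau'$.

2. **Estimate the types.** If $\lambda\le1$, let $\hat\tau$ be the assignment of a maximum likelihood model in $\mathcal C_1$, using all data from Phase 1. If $\lambda>1$, form the nominal residuals
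$$\zeta_t=x_{t+1}-(I\otimes A_0)x_t-(I\otimes B_0)u_t,$$
and let $\hat\tau$ maximize $\sum_t\zeta_t^\top(\Pi_{\tau'}\otimes I)\zeta_t$ over $\tau'$. The sum is over the last $t_1$ steps.

3. **Control with the estimated types.** Split the team according to $\hat\tau$. Run $\mathtt{ETC}$ on the relative system with $h=\lceil\sqrt{\ell T/n}\rceil+1$. In parallel, run $\mathtt{ETC}$ with $h=\lceil\sqrt{\ell T}\rceil$ on the mean-field system, after dividing its state and control by $\sqrt{1+\lambda}$. Both runs use $W=I$ and the system matrices given by $\Theta_\eta$.

**Regret bounds:**

**Theorem 2.** *Assume (A1)–(A2). For all $T\ge1$, $n\ge2$, $\sigma\in[0,1]$, $\theta\in\Theta$, and $\tau$,*

$$R(T;\mathtt{ETC\text{-}HT},\theta,\tau)\le C\,\Phi\,\log(n|M|T).$$

*If $\tau$ is known, Phase 3 alone has regret at most $C+C\sqrt\ell\,\big(\sqrt{T/n}+\sigma^2\sqrt T\big)$.*

The following cases describe $R^*(T)$ for $T\ge T_0$, up to the logarithmic factor.

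- If $\sigma=0$ or $\sigma=1$, then $\Phi$ has order $\sqrt T$ for every $n$.
- For every $\sigma$, we have $\Phi\ge\sqrt{T/n}+T^{1/6}$. Indeed, the third term is at least $T^{1/6}$ when $\sigma\le T^{-1/6}$, and the second term is at least $T^{1/6}$ otherwise.
- If $\sigma^2=T^{-1/3}$, then $t^*=T^{1/3}+T^{2/3}/n$. Hence $\Phi\le2(\sqrt{T/n}+T^{1/6})$, and this noise level is order-optimal for every $n$.

*With hidden types, the best level of common noise is therefore positive.*

## 4 Regret analysis

All lemmas are proved in the appendix. The first gives perturbation bounds that do not depend on the number of coordinates.

**Lemma 1.** *Let $\delta=(1+\|F_0\|)/2$. For all $r$ and all $\vartheta=[A,B]$ and $\varphi$ in $\mathcal B_r$,*

$$\|S(\vartheta)\|+\|L(\vartheta)\|\le C,\qquad \|A+BL(\varphi)\|\le\delta,\qquad \|L(\vartheta)-L(\varphi)\|\le C\|\vartheta-\varphi\|.$$

*The last inequality also holds in the Frobenius norm.*

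*Moreover, there is a matrix $G$ with $\|G\|=1$ such that the curve $\psi(s)=[A_0-sGL_0,\ B_0+sG]$ has the following property for some constant $s_0\in(0,1]$. For $0<s\le s_0$,*

$$\psi(\pm s)\in\mathcal B_1,\qquad \|L(\psi(s))-L(\psi(-s))\|\ge cs,\qquad \|L(\psi(\pm s))-L_0\|\le Cs.$$

The second lemma replaces regret by deviation from the optimal feedback $L=L(\vartheta(\theta,\tau))$.

**Lemma 2.** *Let $\mathcal E=\frac1n\sum_{t=1}^T\mathbb E\|u_t-Lx_t\|^2$. Every policy satisfies $c\,\mathcal E-C\le R\le C\,\mathcal E$.*

For two assignments, let $k(\tau,\tau')$ be the number of agents on which they differ, minimized over renamings of the types. Define

$$P_{ab}=\frac{|\tau^{-1}(a)\cap\tau'^{-1}(b)|}{n},\qquad \rho=|M|-\|P\|_F^2.$$

**Lemma 3.** *With $k=k(\tau,\tau')$, we have $k\le n\rho\le2k$ and*

$$\mathrm{KL}\big(\mathcal N(0,W_\tau)\,\|\,\mathcal N(0,W_{\tau'})\big)=\frac{d_x\,n\rho}{2t^*}.$$

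### 4.1 The lower bound

Call two teams, indexed by $\pm$, an *$(s,r,\nu,\kappa)$-pair* if the following hold after one common change of coordinates.

(a) The system matrices are block diagonal. Coordinate $j\le r$ is a block of its own, equal to $\psi(\pm\varsigma_js)$ for fixed signs $\varsigma_j$. The remaining block is the same in both teams.

(b) In both teams, the noise of each coordinate $j\le r$ has covariance between $\nu I$ and $3\nu I$. The principal submatrix of $W_\pm^{-1}$ on these $r$ coordinates is at most $\nu^{-1}I$.

(c) $\mathrm{KL}(\mathcal N(0,W_+)\,\|\,\mathcal N(0,W_-))\le\kappa$.

Given a policy and a time $t_0$, let

$$\mathcal D_\pm=\sum_{t\le t_0}\sum_{j\le r}\mathbb E_\pm\big\|u^j_t-L(\psi(\pm\varsigma_js))\,x^j_t\big\|^2 .$$

**Lemma 4.** *There is a constant $a\in(0,s_0]$ with the following property. If $t_0\ge2$, $t_0\kappa\le1/24$, and $s=a(rt_0)^{-1/4}$, then every policy satisfies $\mathcal D_++\mathcal D_-\ge c\,\nu\sqrt{rt_0}$.*

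**Proof of Theorem 1.** By Lemma 2, it suffices to bound the prior mean of $\mathcal E$. We may assume $T\ge2$. In each case $s$ is chosen as in Lemma 4, and $\varsigma_j=1$ unless stated otherwise.

*First term.* Fix $\tau$ and remove all coupling. Give every agent the matrix $\psi(s)$, or every agent the matrix $\psi(-s)$, with equal probability. This is an $(s,n|M|,1,0)$-pair. Taking $t_0=T$ gives mean $\mathcal E\ge c\sqrt{nT}/n=c\sqrt{T/n}$.

*Second term.* Fix $\tau$ and let $[A^m,B^m]=\psi(0)$ for all $m$. Let $[\bar A,\bar B]$ be block diagonal, with block $\psi(\pm s)$ for the first type and $\psi(0)$ for the others. The coordinate $\sqrt n\,\bar x^1$ makes this an $(s,1,1+\lambda,0)$-pair. Taking $t_0=T$ and equally likely signs gives mean $\mathcal E\ge c(1+\lambda)\sqrt T/n\ge c\sigma^2\sqrt T$.

*Third term.* Let $t_0=\min\{T,\lfloor t^*/(48d_x)\rfloor\}$. If $t_0<2$, the term is bounded by a constant and there is nothing to prove. Otherwise $t_0\ge c\min\{T,t^*\}$.

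Remove all coupling. Give the first two types the matrices $\psi(s)$ and $\psi(-s)$, and give the others $\psi(0)$. Arrange $2n$ agents into $n$ couples. In each couple, an independent fair coin decides which agent has the first type and which has the second. The types of the remaining agents are fixed.

Fix one couple and condition on all other coins. The two possible assignments satisfy $k\le2$. By Lemma 3, they form an $(s,2,1,2d_x/t^*)$-pair with $\varsigma=(1,-1)$. By Lemma 4, this couple contributes at least $c\sqrt{t_0}/n$ to the mean of $\mathcal E$. Summing over the $n$ couples gives $c\sqrt{t_0}$.

Together, the three bounds give $R^*(T)\ge c\Phi-C$. Since $\Phi\ge T^{1/6}$, the additive constant is absorbed for $T\ge T_0$. ∎

**Remark.** Suppose one further noise $v^0_t\sim\mathcal N(0,\sigma_0^2I)$, with $\sigma_0\le1$, is added to all agents. In the third construction, (b) still holds, and the divergence in (c) cannot increase by data processing. The proof of Lemma 2 is unchanged. So the third lower bound persists: noise shared across all types cannot replace noise shared within a type.

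### 4.2 The upper bound

The next lemma serves for both Phase 1 and Phase 3.

**Lemma 5.** *Let every $(\vartheta',W')\in\mathcal C$ satisfy $\vartheta'\in\mathcal B_r$, $W'\succeq I$, and $\operatorname{Tr}(W'-I)\le\beta$. Let the true model be $(\vartheta,W)$ with $\vartheta\in\mathcal B_r$. Suppose that $\mathcal C$ contains some $(\vartheta^\circ,W)$ with $\|\vartheta-\vartheta^\circ\|\le1/(rT)$. Then, for every initial state $x_1$, every $h\ge2$, and every $t'\le T$, the policy $\mathtt{ETC}(\mathcal C,h)$ satisfies*

$$\sum_{t\le t'}\mathbb E\|u_t-L(\vartheta)x_t\|^2\le C\Big(\|x_1\|^2+h(r+\beta)+t'\beta+\frac{t'\log(2|\mathcal C|)}h\Big).$$

**Lemma 6.** *If Phase 2 is reached, then $k(\tau,\hat\tau)=0$ with probability at least $1-C/T$.*

We also use a moment bound. Suppose $u_t=L(\varphi_t)x_t+\chi_t$, where $\varphi_t\in\mathcal B_r$ is determined by the past and $\chi_t$ is conditionally centered with second moment at most $b_0$. By Lemma 1,

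$$\mathbb E\|x_t\|^2\le\delta^{2(t-1)}\|x_1\|^2+C(\operatorname{Tr}W+b_0).\tag{3}$$

Every control of $\mathtt{ETC\text{-}HT}$ has this form with $b_0\le Cn$, even if $\hat\tau$ is wrong. Also $\operatorname{Tr}W_\tau\le Cn$. Hence $\mathbb E\|z_t\|^2\le Cn$ at all times.

**Proof of Theorem 2.** By Lemma 2, it suffices to bound $\mathcal E$.

*Phase 1.* Its length $t'$ is at most $2\min\{T,t_1\}$. Apply Lemma 5 with $r=n|M|$, $\beta=\lambda|M|d_x$, and $\log(2|\mathcal C_1|)\le C(n+\ell)\le Cn\ell$. After division by $n$, the contribution to $\mathcal E$ is at most

$$C\big(h_1+t'\sigma^2+t'\ell/h_1\big)\le C\ell\Big(\sqrt{\min\{T,t^*\}}+\sigma^2\min\{T,t^*\}\Big)\le C\ell\sqrt{\min\{T,t^*\}}.$$

The last step uses $\sigma^4t^*=\sigma^2+1/n\le2$ when $\sigma>0$.

*Phase 3 with a correct partition.* Condition on Phase 1. Apply Lemma 5 to each subsystem, with $\beta=0$ and $\log(2|\mathcal C|)\le C\ell$. The initial-state terms contribute at most $C$ in expectation. The relative system contributes at most

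$$C\Big(h+\frac{T\ell}{nh}\Big)\le C\big(1+\sqrt{\ell T/n}\big).$$

After undoing the rescaling, the mean-field system contributes at most

$$C\,\frac{1+\lambda}{n}\sqrt{\ell T}\le C\sqrt\ell\,\big(\sqrt{T/n}+\sigma^2\sqrt T\big).$$

These two bounds also prove the statement for known $\tau$.

*Phase 3 with a wrong partition.* Let $x$ be the state at the start of the phase. By (3), the conditional contribution is at most $C(T+\|x\|^2/n)$. By Lemma 6, its expectation on this event is at most $C$.

Adding the contributions and using $\Phi\ge1$ gives $\mathcal E\le C\ell\Phi$. ∎

## 5 An illustration

Every stabilizable scalar nominal system with $A_0\ne0$ and positive costs satisfies (A1). One example is the local model $A_0=1$, $B_0=0.3$, $\mathsf Q=\mathsf R=1$ simulated by Gagrani et al. For $n=T$, Theorems 1 and 2 give the following orders of minimax regret, up to logarithmic factors and additive constants.

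| Common noise | Types known | Types hidden |
|---|---|---|
| $0\le\sigma^2\le T^{-1}$ | $1$ | $\sqrt T$ |
| $T^{-1}\le\sigma^2\le T^{-1/3}$ | $1+\sigma^2\sqrt T$ | $1/\sigma$ |
| $T^{-1/3}\le\sigma^2\le1$ | $\sigma^2\sqrt T$ | $\sigma^2\sqrt T$ |

With known types, the rate increases with the common noise. With hidden types, it first falls from $\sqrt T$ to $T^{1/6}$ and then rises back to $\sqrt T$.

## 6 Conclusion

Under (A1)–(A2), we have determined up to a logarithm how far the $\sqrt T$ rate for mean-field teams can be improved when types are hidden. Common noise makes the mean-field more expensive to learn and the types cheaper to identify. The two effects balance at $\sigma^2=T^{-1/3}$.

The result is a worst-case one, and the hard instances for the third term have types at distance of order $\min\{T,t^*\}^{-1/4}$. We have not tracked the dependence on $|M|$, $d_x$, or $d_u$. The upper bound uses exhaustive search, needs $T$ and $\sigma$, and excludes noise shared across types. Removing these restrictions and the logarithmic gap remains open.

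## References

- J. Arabneydi and A. Mahajan. Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056, 2016.
- S. Bonhomme and E. Manresa. Grouped patterns of heterogeneity in panel data. *Econometrica*, 83(3), 2015.
- F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics*, 48(1), 2020. arXiv:1508.01939.
- A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.
- K. Fallah, L. F. Toso, and J. Anderson. Adversarially robust multitask adaptive control. arXiv:2511.05444, 2025.
- M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang. Thompson sampling for linear quadratic mean-field teams. arXiv:2011.04686, 2020.
- V. Kanakeri, S. Bajaj, A. Verma, V. Gupta, and A. Mitra. Harnessing data from clustered LQR systems: personalized and collaborative policy optimization. arXiv:2511.17489, 2025.
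- B. D. Lee, L. F. Toso, T. T. Zhang, J. Anderson, and N. Matni. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781, 2024.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.
- M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang. Scalable regret for learning to control network-coupled subsystems with unknown dynamics. arXiv:2108.07970, 2021.
- L. F. Toso, H. Wang, and J. Anderson. Learning personalized models with clustered system identification. *IEEE CDC*, 2023.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Transactions on Automatic Control*, 70(1), 2025.

## A Appendix: Regret analysis

### A.1 Preliminary results

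We write $\|y\|_X^2=y^\top Xy$. In the next two proofs, $\mathsf Q$ and $\mathsf R$ also denote their block diagonal extensions, and $H=\mathsf R+B^\top SB$.

**Proof of Lemma 1.** For small $\epsilon$, the gain $I_r\otimes L_0$ gives a closed loop of norm at most $\delta$ throughout $\mathcal B_r$. Comparing with its cost gives $\|S\|\le C$. Hence $L=-H^{-1}B^\top SA$ is also bounded. With $F=A+BL$,

$$S=F^\top SF+\mathsf Q+L^\top\mathsf RL,\qquad \mathsf RL+B^\top SF=0.$$

The first identity gives $F^\top SF\preceq(1-c)S$. Thus $\|F^j\|\le C(1-c)^{j/2}$, uniformly in $r$.

By the implicit function theorem, $S$ and $L$ are smooth in $\vartheta$. Differentiate in a direction $[\dot A,\dot B]$ and put $\Gamma=\dot A+\dot BL$. Then

$$\dot S=F^\top\dot SF+\Gamma^\top SF+F^\top S\Gamma,\qquad H\dot L=-\big(\dot B^\top SF+B^\top\dot SF+B^\top S\Gamma\big).\tag{4}$$

Summing the Lyapunov series for $\dot S$ gives $\|\dot L\|\le C\|[\dot A,\dot B]\|$, in both the operator and the Frobenius norm. Integrating along segments of $\mathcal B_r$ proves the Lipschitz bounds. It follows that $A+BL(\varphi)$ is within $C\epsilon$ of $I_r\otimes F_0$, so its norm is at most $\delta$ for small $\epsilon$.

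Since $S_0F_0\ne0$, there is a $G$ of unit norm with $G^\top S_0F_0\ne0$. Along $\psi$, at $s=0$, we have $\Gamma=0$. By (4), $\dot S=0$ and $\dot L=-H^{-1}G^\top S_0F_0\ne0$. This gives the claims about $\psi$. ∎

**Proof of Lemma 2.** If either $R$ or $\mathcal E$ is finite, all states and controls involved are square integrable. Otherwise there is nothing to prove. Let $e_t=u_t-Lx_t$. The Bellman identity

$$q(x,u)+\|Ax+Bu\|_S^2=\|x\|_S^2+\|u-Lx\|_H^2$$

gives

$$nR=\sum_{t\le T}\mathbb E\|e_t\|_H^2-\mathbb E\|x_{T+1}\|_S^2.\tag{5}$$

This proves the upper bound.

For the lower bound, write $x_t=x^\circ_t+y_t$, where $x^\circ_{t+1}=Fx^\circ_t+\xi_t$ and $y_{t+1}=Fy_t+Be_t$, both starting at zero. There is a constant $\gamma\in(0,1)$ with $q(y,Ly+e)\ge\gamma\|e\|_H^2$ for all $y,e$. Summing the Bellman identity along $(y_t,Ly_t+e_t)$ therefore gives

$$\|y_{T+1}\|_S^2\le(1-\gamma)\sum_{t\le T}\|e_t\|_H^2.$$

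Also,

$$\|x_{T+1}\|_S^2\le(1+\gamma)\|y_{T+1}\|_S^2+(1+\gamma^{-1})\|x^\circ_{T+1}\|_S^2,$$

and $\mathbb E\|x^\circ_{T+1}\|^2\le C\operatorname{Tr}W_\tau\le Cn$. Substituting into (5) yields $nR\ge\gamma^2\sum_t\mathbb E\|e_t\|_H^2-Cn$. ∎

**Proof of Lemma 3.** Rename the types so that $\operatorname{Tr}P=|M|-k/n$ is maximal. The matrix $P$ is doubly stochastic, so it is a convex combination of permutation matrices. Hence $\|P\|_F^2=\langle P,P\rangle\le|M|-k/n$, which gives $n\rho\ge k$. Conversely,

$$\rho\le\sum_a(1-P_{aa}^2)\le2\sum_a(1-P_{aa})=2k/n.$$

The two covariances have equal determinants. Moreover, $(I+\lambda\Pi)^{-1}=I-\frac{\lambda}{1+\lambda}\Pi$ and $\operatorname{Tr}(\Pi_\tau\Pi_{\tau'})=\|P\|_F^2$. The divergence is therefore

$$\frac{d_x\lambda}2\operatorname{Tr}\Big[\Big(I-\frac\lambda{1+\lambda}\Pi_{\tau'}\Big)(\Pi_\tau-\Pi_{\tau'})\Big]=\frac{d_x\lambda^2\rho}{2(1+\lambda)}=\frac{d_xn\rho}{2t^*}.\qquad∎$$

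**A likelihood bound:** We use the classical Hellinger bound for maximum likelihood. Let $(\vartheta,W)$ and $(\vartheta',W')$ be models with $W,W'\succeq I$. Fix a policy and an initial state, and let $p,p'$ be the likelihoods of $h$ transitions. Define

$$K=(W+W')^{-1/2}(\vartheta-\vartheta'),\qquad b(W,W')=\frac12\log\frac{\det((W+W')/2)}{\sqrt{\det W\det W'}}\ge0 .$$

Complete the square in the geometric mean of the two transition densities at $z_t$. The result is $\exp(-b-\|Kz_t\|^2/4)$ times a Gaussian density with covariance $2(W^{-1}+W'^{-1})^{-1}\succeq I$. Let $\tilde{\mathbb E}$ refer to the process with these new transitions and the same policy. Under the first model, Markov's inequality gives

$$\mathbb P(p'\ge p)\le\mathbb E\sqrt{p'/p}=e^{-hb(W,W')}\,\tilde{\mathbb E}\exp\Big(-\frac14\sum_{t\le h}\|Kz_t\|^2\Big).\tag{6}$$

### A.2 Proof of Lemma 4

We may assume $\mathcal D_+<\infty$. Since $(\psi(s)-\psi(-s))z=2sG(u-L_0x)$, the chain rule for the trajectory laws up to time $t_0$ gives

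$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le t_0\kappa+\frac{2s^2}{\nu}\sum_{t\le t_0}\sum_{j\le r}\mathbb E_+\|u^j_t-L_0x^j_t\|^2 .$$

Each coordinate $j\le r$ is a contraction driven by its own noise and its own deviation from optimal feedback. Thus $\sum_{t,j}\mathbb E_+\|x^j_t\|^2\le C(\mathcal D_++\nu rt_0)$. Using $\|L(\psi(\pm s))-L_0\|\le Cs$, we obtain

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le t_0\kappa+C_2\Big(\frac{s^2\mathcal D_+}\nu+s^4rt_0\Big),$$

where $C_2$ does not depend on $a$. Choose $a\le s_0$ with $C_2a^4\le1/24$.

If $C_2s^2\mathcal D_+/\nu>1/24$, then $\mathcal D_+\ge c\nu\sqrt{rt_0}$ and we are done. Otherwise the divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is then at most $1/4$.

Put $\Lambda=L(\psi(s))-L(\psi(-s))$, so that $\|\Lambda\|\ge cs$. For $t\ge2$, the state $x^j_t$ is conditionally Gaussian given the past, with covariance at least $\nu I$. For a small enough constant $c$, the event $\{\|\Lambda x^j_t\|^2\ge c\nu s^2\}$ therefore has $\mathbb P_+$-probability at least $3/4$. Its mass under the measure $\min(\mathbb P_+,\mathbb P_-)$ is at least $1/2$.

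For all $x$ and $u$,

$$\|u-L(\psi(s))x\|^2+\|u-L(\psi(-s))x\|^2\ge\tfrac12\|\Lambda x\|^2 .$$

Integrate this against $\min(\mathbb P_+,\mathbb P_-)$ and sum over $j\le r$ and $2\le t\le t_0$. This gives

$$\mathcal D_++\mathcal D_-\ge c\nu s^2r(t_0-1)\ge c\nu\sqrt{rt_0}.\qquad∎$$

### A.3 Proof of Lemma 5

Let $U=\|x_1\|^2+h(r+\beta)$, and note that $U\ge1$. By (3),

$$\sum_{t\le h}\mathbb E\|z_t\|^2+\mathbb E\|x_{h+1}\|^2\le CU.$$

In particular, the exploration steps contribute at most $CU$.

*1) Estimation under $(\vartheta^\circ,W)$.* Fix $(\vartheta',W')\in\mathcal C$ and apply (6) with $K=(W+W')^{-1/2}(\vartheta^\circ-\vartheta')$. Under $\tilde{\mathbb E}$, for $2\le t\le h$, the vector $z_t$ is conditionally Gaussian given $z_1,\dots,z_{t-1}$. Its covariance is at least $cI$, because both the transition noise and $\chi_t$ are fresh. Since $\|K\|\le C$,

$$\tilde{\mathbb E}\big[e^{-\|Kz_t\|^2/4}\mid z_1,\dots,z_{t-1}\big]\le\det(I+cKK^\top)^{-1/2}\le e^{-c\|K\|_F^2}.$$

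So this model is selected with probability at most $e^{-c(h-1)\|K\|_F^2}$. A union bound and integration of the tail show that the selected model has $\mathbb E\|K\|_F^2\le C\log(2|\mathcal C|)/h$.

Let $X=(W+W')/2-I$. Then $X\succeq0$, $\operatorname{Tr}X\le\beta$, and $(W+W')^{-1}\succeq(I-X)/2$. Hence $2\|K\|_F^2\ge\|\vartheta^\circ-\vartheta'\|_F^2-C\beta$. Under $(\vartheta^\circ,W)$, we conclude that

$$\mathbb E\|\hat\vartheta-\vartheta^\circ\|_F^2\le C\big(\beta+\log(2|\mathcal C|)/h\big).$$

*2) Estimation under the true model.* The laws of the exploration data under $(\vartheta,W)$ and $(\vartheta^\circ,W)$ have divergence at most $CU/(rT)^2$. Their total variation distance is therefore at most $CU/(rT)$. Also, $\|\hat\vartheta-\vartheta^\circ\|_F^2\le Cr$ and $\|\vartheta-\vartheta^\circ\|_F^2\le C/T$. Under the true model,

$$\mathbb E\|\hat\vartheta-\vartheta\|_F^2\le C\big(\beta+\log(2|\mathcal C|)/h+U/T\big).\tag{7}$$

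*3) The committed gain.* Condition on the exploration data. Put $\Lambda=L(\hat\vartheta)-L(\vartheta)$ and $F=A+BL(\hat\vartheta)$. For $t>h$,

$$\begin{aligned}\mathbb E\|\Lambda x_t\|^2&\le\|\Lambda F^{t-h-1}x_{h+1}\|^2+\sum_{j\ge0}\operatorname{Tr}\big(\Lambda F^jW(F^j)^\top\Lambda^\top\big)\\&\le C\delta^{2(t-h-1)}\|x_{h+1}\|^2+C\big(\|\Lambda\|_F^2+\beta\big).\end{aligned}$$

By Lemma 1, $\|\Lambda\|_F\le C\|\hat\vartheta-\vartheta\|_F$. Summing over $t\le t'$ and using (7) proves the lemma. ∎

### A.4 Proof of Lemma 6

There are at most $|M|!\,(n|M|^2)^k\le e^{Ck\ell}$ assignments $\tau'$ with $k(\tau,\tau')=k\ge1$. Since $t_1/t^*\ge C_1\ell$, for large $C_1$ we have

$$\sum_{\tau':\,k(\tau,\tau')\ge1}\exp\Big(C\ell-c\,k(\tau,\tau')\,\frac{t_1}{t^*}\Big)\le\frac1T.\tag{8}$$

The constants $c,C$ in this subsection do not depend on $C_1$.

**The case $\lambda\le1$:** Replacing $\theta$ by a nearest point of $\Theta_\eta$ changes the law of Phase 1 by at most $C\eta\sqrt{nT}\le C/T$ in total variation. This follows from (3) and Pinsker's inequality. We may therefore assume $\theta\in\Theta_\eta$.

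The eigenvalues $\mu_j$ of $W_{\tau'}^{-1}W_\tau$ lie in $[1/2,2]$. We have

$$b(W_\tau,W_{\tau'})=\frac12\sum_j\log\frac{1+\mu_j}{2\sqrt{\mu_j}},\qquad \mathrm{KL}\big(\mathcal N(0,W_\tau)\|\mathcal N(0,W_{\tau'})\big)=\frac12\sum_j(\mu_j-1-\log\mu_j).$$

On $[1/2,2]$, both summands are comparable to $(\mu_j-1)^2$. Lemma 3 therefore gives $b\ge ck/t^*$. By (6), each model with assignment $\tau'$ is selected with probability at most $e^{-ckt_1/t^*}$. There are at most $e^{C\ell}$ such models, so (8) completes this case.

**The case $\lambda>1$:** The preceding comparison of $b$ with the divergence fails for large $\lambda$. We instead condition on the common noise. Note that $1/n<\sigma^2$ and $t_1\ge t_1\sigma^2\ge t_1/t^*\ge C_1\ell$.

*1) Agent-wise stability.* For vectors and matrices divided into blocks by agent, define

$$|y|_\infty=\max_i\|y^i\|,\qquad \|X\|_*=\max\Big\{\max_i\sum_j\|X_{ij}\|,\ \max_j\sum_i\|X_{ij}\|\Big\}.$$

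This matrix norm is submultiplicative and invariant under transposition. It satisfies $\|X\|\le\|X\|_*$ and $|Xy|_\infty\le\|X\|_*|y|_\infty$.

Suppose that, for some assignment, $X$ acts as $(Xy)^i=\breve X^m(y^i-\bar y^m)+(\bar X\bar y)^m$ on agents of type $m$. Then

$$\|X\|_*\le2\max_m\|\breve X^m\|+|M|\,\|\bar X\|\le(|M|+2)\|X\|.$$

Write $\vartheta(\theta,\tau)=[A,B]$, and let $\hat L$ be the gain committed to in Phase 1. The matrices $A-I\otimes A_0$, $B-I\otimes B_0$, and $\hat L-I\otimes L_0$ all have this form, possibly for different assignments. Their operator norms are at most $C\epsilon$. Define

$$F=A+B\hat L,\qquad \Delta=(A-I\otimes A_0)+(B-I\otimes B_0)\hat L .$$

For small $\epsilon$, it follows that

$$\|F\|_*\le\delta,\qquad \|A+B(I\otimes L_0)\|_*\le\delta,\qquad \|\Delta\|_*\le C\epsilon .$$

*2) A good event.* Number the last $t_1$ steps of Phase 1 as $t=1,\dots,t_1$. Define the $|M|\times|M|$ matrix $V$ by $V_{ab}=\sum_t\langle v^a_t,v^b_t\rangle$. With probability at least $1-C/T$,

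$$|x_1|_\infty^2\le C\ell,\qquad \tfrac12t_1\sigma^2I\preceq V\preceq2d_xt_1\sigma^2I.\tag{9}$$

The first bound follows from agent-wise stability during exploration and a union bound over the Gaussian inputs. The second is Wishart concentration in fixed dimension, using $t_1\ge C_1\ell$.

Condition on the exploration data and on all the $v_t$, and assume (9). The local noises $w_t$ remain independent and standard Gaussian.

Let $\tilde v_t$ have blocks $v_t^{\tau(i)}$. Write $x_t=x'_t+x''_t$, where $x'$ is the response to $x_1$ and $\tilde v$, and $x''$ is the response to $w$. Then

$$\zeta_t=\tilde v_t+f_t+g_t,\qquad f_t=\Delta x'_t,\qquad g_t=w_t+\Delta x''_t .$$

Only $g$ is still random. From $|x'_{t+1}|_\infty\le\delta|x'_t|_\infty+|\tilde v_t|_\infty$, (9), and $\ell\le t_1\sigma^2$, we get

$$\sum_t|\tilde v_t|_\infty^2\le Ct_1\sigma^2,\qquad \sum_t|f_t|_\infty^2\le C\epsilon^2t_1\sigma^2.\tag{10}$$

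The stacked vector $g$ equals $\mathcal Tw$ for a matrix $\mathcal T$ with $\|\mathcal T\|\le1+\|\Delta\|/(1-\delta)\le C$. Moreover, $\operatorname{Cov}(g_t)=I+\Xi_t$, where

$$\Xi_t=\Delta\sum_{j=0}^{t-2}F^j(F^j)^\top\Delta^\top,\qquad \|\Xi_t\|_*\le C\epsilon^2 .$$

*3) Comparison with a wrong assignment.* Fix $\tau'$ with $k=k(\tau,\tau')\ge1$, and put $Y=(\Pi_\tau-\Pi_{\tau'})\otimes I$. The algorithm can select $\tau'$ only if $\sum_t\zeta_t^\top Y\zeta_t\le0$.

The entries of $\Pi_\tau-\Pi_{\tau'}$ lie in $\{0,\pm1/n\}$, and its diagonal is zero. Each row has at most $2n$ nonzero entries. Every nonzero entry lies in the row or column of one of the $k$ misassigned agents. Consequently,

$$\|Y\|\le1,\qquad \|Y\|_F^2\le\frac{4d_xk}n,\qquad |y^\top Yy'|\le4k|y|_\infty|y'|_\infty,\qquad \|Yy\|^2\le8k|y|_\infty^2,\tag{11}$$

and $|\operatorname{Tr}(YX)|\le2d_xk\|X\|_*/n$ for every $X$.

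Let $\Omega=kt_1\sigma^2$. Since $P$ is doubly stochastic, $I-PP^\top\succeq0$. By (9) and Lemma 3,

$$\sum_t\tilde v_t^\top Y\tilde v_t=n\operatorname{Tr}\big((I-PP^\top)V\big)\ge\tfrac12t_1\sigma^2n\rho\ge\Omega/2 .$$

By (10), (11), and the Cauchy–Schwarz inequality, replacing $\tilde v_t$ by $\tilde v_t+f_t$ changes this sum by at most $C\epsilon\Omega$. Since $\operatorname{Tr}Y=0$,

$$\Big|\mathbb E\sum_tg_t^\top Yg_t\Big|=\Big|\sum_t\operatorname{Tr}(Y\Xi_t)\Big|\le\frac{C\epsilon^2kt_1}{n}\le C\epsilon^2\Omega .$$

For small $\epsilon$, the conditional mean of $\sum_t\zeta_t^\top Y\zeta_t$ is therefore at least $\Omega/4$.

*4) Fluctuations.* The linear term $2\sum_t(\tilde v_t+f_t)^\top Yg_t$ is centered Gaussian. By (10) and (11), its variance is at most $C\Omega$. It exceeds $\Omega/16$ in absolute value with probability at most $2e^{-c\Omega}$.

The quadratic term is $w^\top Xw$ with $X=\mathcal T^\top(I_{t_1}\otimes Y)\mathcal T$. Here $\|X\|\le C$ and $\|X\|_F^2\le Ckt_1/n\le C\Omega$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for standard Gaussian $w$,

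$$\mathbb P\big(|w^\top Xw-\operatorname{Tr}X|\ge y\big)\le2\exp\big(-c\min\{y^2/\|X\|_F^2,\ y/\|X\|\}\big).$$

With $y=\Omega/16$, this probability is at most $2e^{-c\Omega}$.

Thus, given (9), the assignment $\tau'$ is selected with probability at most $4e^{-c\Omega}\le4e^{-ckt_1/t^*}$. Summing with (8) and adding the probability that (9) fails proves the lemma. ∎
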